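# SUFFICIENT MATRICES AND THE SPEED OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the construction of a complementary non-negative solution of $w=Mz+q$ when the $N\times N$ matrix $M$ has finite handicap $\kappa$. Such matrices are called sufficient. They include the positive semi-definite matrices and those with positive principal minors, for which Dantzig and Cottle gave finite constructions.

The main tool is an inequality for several vectors taken at once from the graph of $M$. It is proved by applying the definition of the handicap to a Gaussian combination of them. Applied to successive Newton steps, it yields an explicit region of quadratic convergence about the central path.

For integer data of length $L$, a solution is then found, or shown not to exist, by solving exactly
$$O\Big(\min\{N^{1/2}(1+\kappa)^{2/3},\;N(1+\kappa)^{1/2}\}\,\log\log(16+\kappa)\,\big(L+\log(1+\kappa)\big)\Big)$$
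linear systems and one linear program. The procedure is deterministic and need not be told $\kappa$. The best previous bound, due to Ma, Végh and Vladu, has $\min\{N^{1/2}(1+\kappa),\,N^{9/8}(1+\kappa)^{1/2}\}$ in place of the first two factors. Since $\kappa$ can be exponential in $L$, the new bound is not polynomial for all sufficient matrices.

## I. The Complementarity Problem and Its Handicap

Given an $N\times N$ matrix $M$ and an $N$-vector $q$, consider the problem of finding $z,w$ with

$$w=Mz+q,\qquad z\ge0,\quad w\ge0,\qquad z_iw_i=0\quad(1\le i\le N).\tag{1}$$

Products, quotients and absolute values of vectors are taken componentwise. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $t^\pm=\max(\pm t,0)$.

Dantzig and Cottle [3, Theorems 7 and 11] showed by principal pivoting that (1) has a solution in two cases: when all principal minors of $M$ are positive, and when $M$ is positive semi-definite and the linear conditions in (1) are consistent. Their argument shows that the construction ends, but gives no useful bound on its length. Kojima, Megiddo, Noma and Yoshise [7] introduced a parameter that covers both cases.

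**DEFINITION 1:** The *handicap* of $M$ is the least $\kappa\ge0$, if there is one, such that

$$\sum_i\big(\xi_i(M\xi)_i\big)^-\le(1+4\kappa)\sum_i\big(\xi_i(M\xi)_i\big)^+\qquad\text{for all }\xi.\tag{2}$$

The handicap is zero exactly when $M$ is positive semi-definite, and it is finite when all principal minors are positive [7]. The matrices of finite handicap are the sufficient matrices of Cottle, Pang and Venkateswaran [2]; see [6] and [14].

Interior point methods for (1) are measured by the number of linear systems they solve. For a long time the best count for reducing $z^Tw$ by a constant factor was $O(N^{1/2}(1+\kappa))$; see [7] and [11]. Ma, Végh and Vladu [9, Theorem 1.2] recently lowered it to

$$O\big(\min\{N^{1/2}(1+\kappa),\;N^{9/8}(1+\kappa)^{1/2}\}\big).\tag{3}$$

For an exact solution they multiply (3) by $L+\log(2+\kappa)$, where $L$ is the length of the data, and also solve $O(\log(2+\kappa))$ linear programs. We lower an exponent in each term of (3).

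**THEOREM 1:** Let $M$ and $q$ have integer entries and binary length $L$, and let $M$ have finite handicap $\kappa$. There is a deterministic procedure, not given $\kappa$, which finds a solution of (1) or correctly reports that there is none. It solves, in exact arithmetic,

$$O\Big(\min\{N^{1/2}(1+\kappa)^{2/3},\;N(1+\kappa)^{1/2}\}\,\log\log(16+\kappa)\,\big(L+\log(1+\kappa)\big)\Big)\tag{4}$$

linear systems of order $2N$, with $O(N^2)$ further operations for each, and one linear program of length polynomial in $L$.

The proof is in Section III.

The first term of (4), even with the double logarithm, is at most a constant times the first term of (3). The same holds for the second terms whenever $\log\log(16+\kappa)=O(N^{1/8})$. E.-Nagy and Végh [4, Theorem 1.2] proved that $\kappa\le2^{O(L)}$, so this condition holds whenever $L$ is polynomial in $N$. For example, when $\kappa=N$, the count $N^{3/2}$ in (3) becomes $N^{7/6}\log\log N$.

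The theorem has limits. For bounded $\kappa$ it gives only the classical count $O(N^{1/2}L)$. For very large $\kappa$ and positive principal minors, it is inferior to the deterministic $O(1.61^N)$ method of [13] and the randomized $O(1.4143^N)$ method of [5]. We count linear systems and do not study rounding errors.

We owe to [9] the discovery that Newton's method converges in a much larger region than the usual analysis shows. The proof there uses weighted norms obtained from a theorem of Rump [12]. The proof here uses neither those norms nor that theorem.

## II. Scaled Equivalents and Random Combinations

In this section the order of the matrix is $n$. Later we take $n=2N$.

**DEFINITION 2:** Let $\chi\ge1$. A linear subspace $S$ of $R^n\times R^n$ *has constant* $\chi$ if
$$\sum_i(u_iv_i)^-\le\chi\sum_i(u_iv_i)^+\qquad\text{for all }(u,v)\in S.$$

**THEOREM 2:** Let $M$ have handicap at most $\kappa$, and let $z,w>0$.

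(a) The linear map $\xi\mapsto w\xi+z(M\xi)$ is nonsingular.

(b) If $\max_i z_iw_i\le2\min_i z_iw_i$, then $S=\{(\xi/z,\;M\xi/w):\xi\in R^n\}$ has constant $\chi$ for every $\chi\ge2(1+4\kappa)$.

**PROOF:** If $w\xi+z(M\xi)=0$, then $\xi_i(M\xi)_i=-(w_i/z_i)\xi_i^2\le0$ for all $i$. By (2) these numbers all vanish, so $\xi=0$. Part (b) follows from (2) and the identity $\xi_i(M\xi)_i=z_iw_i\,u_iv_i$. ∎

For a single pair in $S$, the norms of $u$ and $v$ are $O(\sqrt\chi\,\|u+v\|)$. The next theorem extends this to a family of pairs. It says that a part of $u+v$ which is small relative to the family itself, coordinate by coordinate, may be ignored.

Two ideas in it are borrowed. Summing squares over a whole trajectory, one coordinate at a time, is standard in robust control [10]. Passing from such sums to a single vector by a Gaussian combination is standard in semidefinite relaxation; see, for instance, [1].

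**THEOREM 3:** Let $S$ have constant $\chi$, and put $m=\min\{\chi^{1/6},n^{1/2}\}$. Given $(u^0,v^0),\dots,(u^t,v^t)\in S$, define non-negative vectors $X$ and $D$ by
$$X_i^2=\sum_{k=0}^t(u_i^k+v_i^k)^2,\qquad D_i^2=\sum_{k=0}^t\max\{|u_i^k|,|v_i^k|\}^2 .$$
Suppose that $b$ and $\tau$ are non-negative vectors with

$$X_i\le b_i+\tau_iD_i\quad(1\le i\le n),\qquad \|\tau\|\le\frac1{100\,m}.\tag{5}$$

Then $\|D\|\le6\sqrt\chi\,\|b\|$.

**PROOF:** Consider first any $(u,v)\in S$, and put $x=u+v$. We have $u_iv_i\le x_i^2/4$, and $u_iv_i>0$ is possible only if $|u_i|<|x_i|$. Moreover,
$$\|u\|^2=u^Tx-u^Tv\le\tfrac12\|u\|^2+\tfrac12\|x\|^2+\chi\sum_i(u_iv_i)^+ .$$
Hence

$$\|u\|^2\le\|x\|^2+\frac\chi2\sum_{i:\,|u_i|<|x_i|}x_i^2 .\tag{6}$$

Next we sort the indices. Define $U\ge0$ by $U_i^2=\sum_k(u_i^k)^2$. The triangle inequality gives $D\le U+X$. Let $I_0$ be the set of $i$ with $\tau_iD_i\le b_i$. On this set $X_i\le2b_i$.

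For $i\notin I_0$ we have $D_i>0$ and $X_i\le2\tau_i(U_i+X_i)$. Since $\tau_i\le1/100$, it follows that $U_i>0$ and
$$r_i:=X_i/U_i\le3\tau_i .$$
Put $r_i=0$ on $I_0$. Then $\|r\|\le0.03/m$, and

$$\|X\|^2\le4\|b\|^2+0.0009\,\|U\|^2 .\tag{7}$$

Set $\theta=\frac12\chi^{-1/3}$. Divide the indices outside $I_0$ into $I_1$, where $r_i\le\theta$, and $I_2$, where $r_i>\theta$. Then

$$\sum_{i\in I_2}r_i\le\min\{\|r\|^2/\theta,\;n^{1/2}\|r\|\}\le0.03 .\tag{8}$$

The first member of the minimum gives (8) when $m=\chi^{1/6}$, and the second gives it when $m=n^{1/2}$.

We may assume $t\ge1$, by appending a zero pair if necessary. Let $g=(g_0,\dots,g_t)$ be a standard Gaussian vector, and put
$$(u,v)=\sum_kg_k(u^k,v^k)\in S,\qquad x=u+v.$$
Then $u_i$ and $x_i$ are centered Gaussian variables with variances $U_i^2$ and $X_i^2$. Call $i$ *exceptional* if $|u_i|<|x_i|$.

Fix $i\notin I_0$, and choose a plane in $R^{t+1}$ containing the vectors $(u_i^k)_k$ and $(u_i^k+v_i^k)_k$. Let $(R,\varphi)$ be the polar coordinates of the projection of $g$ on this plane, with the angle measured from the first vector. The angle is uniform and independent of $R$, and $\mathrm E R^2=2$. Also
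$$|u_i|=U_iR\,|\cos\varphi|,\qquad |x_i|\le X_iR.$$
Thus $i$ can be exceptional only if $|\cos\varphi|<r_i$. That event has probability $(2/\pi)\arcsin r_i\le r_i$. Therefore

$$\Pr(i\text{ is exceptional})\le r_i,\qquad \mathrm E\,[x_i^2;\ i\text{ is exceptional}]\le2X_i^2r_i=2r_i^3U_i^2 .\tag{9}$$

Let $\mathcal G$ be the event that no index in $I_2$ is exceptional. By (8) and (9), its complement has probability at most $0.03$. Since $\mathrm Eu_i^4=3U_i^4$, the Cauchy–Schwarz inequality gives $\mathrm E[u_i^2;\ \text{not }\mathcal G]\le0.3\,U_i^2$ for every $i$. Hence
$$\mathrm E[\|u\|^2;\ \mathcal G]\ge0.7\,\|U\|^2.$$

On $\mathcal G$, the sum in (6) has no terms from $I_2$. Integrating (6) over $\mathcal G$ and using (7) and (9), we obtain
$$0.7\,\|U\|^2\le\|X\|^2+\frac\chi2\Big(\sum_{i\in I_0}X_i^2+2\theta^3\sum_{i\in I_1}U_i^2\Big)\le(4+2\chi)\|b\|^2+\big(0.0009+\tfrac18\big)\|U\|^2 .$$
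As $\chi\ge1$, this yields $\|U\|\le3.3\sqrt\chi\,\|b\|$. Finally, by (7),
$$\|D\|\le\|U\|+\|X\|\le1.03\,\|U\|+2\|b\|\le6\sqrt\chi\,\|b\|.\qquad∎$$

## III. Construction of a Complementary Non-Negative Solution

We follow the central path by short steps, as in Kojima, Mizuno and Yoshise [8]. What is new is the step length that can be justified.

**DEFINITION 3:** Let $z,w>0$, $w=Mz+q$ and $\mu>0$. The *deviation* of $(z,w)$ from $\mu$ is $\|\mu e/(zw)-e\|$. A *Newton step toward* $\mu$ replaces $(z,w)$ by $(z+\xi,\,w+M\xi)$, where

$$w\xi+z(M\xi)=\mu e-zw .\tag{10}$$

**THEOREM 4:** Let $M$ have order $n$ and handicap at most $\kappa$. Let $\chi\ge2(1+4\kappa)$ and $m=\min\{\chi^{1/6},n^{1/2}\}$. Suppose that $z^0,w^0>0$, that $w^0=Mz^0+q$, and that the deviation $\sigma$ of $(z^0,w^0)$ from $\mu$ satisfies
$$\sigma\le\frac1{7000\,m\sqrt\chi}.$$
Then all successive Newton steps toward $\mu$ are defined and keep $z$ and $w$ positive. After $\ell\ge1$ steps the deviation is at most $288\,\chi\,\sigma^2\,2^{-2^\ell}$.

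**PROOF:** Let $(z^k,w^k)$ be the iterates, and measure everything relative to the first of them:
$$a^k=z^k/z^0,\qquad c^k=w^k/w^0,\qquad u^k=a^{k+1}-a^k,\qquad v^k=c^{k+1}-c^k .$$
Put $f=\mu e/(z^0w^0)-e$, so that $\|f\|=\sigma$, and put $d^k=\max\{|u^k|,|v^k|\}$ componentwise. Since $\sigma<1/3$, Theorem 2(b) shows that all the pairs $(u^k,v^k)$ lie in one subspace of constant $\chi$.

Dividing (10) by $z^0w^0$ gives $c^ku^k+a^kv^k=e+f-a^kc^k$. It follows that

$$a^{k+1}c^{k+1}=e+f+u^kv^k .\tag{11}$$

Consequently $u^0+v^0=f$, and for $k\ge1$,

$$u^k+v^k=-u^{k-1}v^{k-1}-(c^k-e)u^k-(a^k-e)v^k .\tag{12}$$

Set
$$\rho=6\sqrt\chi\,\sigma,\qquad \varepsilon_k=2^{\,1-k-2^k}.$$
Then $\varepsilon_0=1$, $\ \varepsilon_k\le4^{-k}$, and $\varepsilon_{k-1}^2/\varepsilon_k=2^{3-k}$. We prove by induction on $t$ that step $t$ is defined and that

$$\|d^t\|\le\rho\,\varepsilon_t .\tag{13}$$

Assume this for all earlier steps. Then every component of $a^t$ and $c^t$ is within $\frac43\rho<0.01$ of $1$. So $z^t,w^t>0$, and step $t$ is defined by Theorem 2(a). Put
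$$\tau'=\sum_{k=1}^t\frac{\varepsilon_{k-1}}{\varepsilon_k}\,d^{k-1},\qquad \tau''=2\sum_{k=0}^{t-1}d^k,\qquad \tau=\tau'+\tau''.$$
These vectors involve only earlier steps. The induction hypothesis therefore gives
$$\|\tau\|\le\rho\sum_{k\ge1}2^{3-k}+\tfrac83\rho\le11\rho\le\frac1{100\,m}.$$
By (12), for $1\le k\le t$,
$$\frac{|u^k+v^k|}{\varepsilon_k}\le\tau'\,\frac{d^{k-1}}{\varepsilon_{k-1}}+\tau''\,\frac{d^k}{\varepsilon_k}.$$

Form $X$ and $D$ as in Theorem 3 from the pairs $(u^k,v^k)/\varepsilon_k$, $\ 0\le k\le t$. The last inequality, the equation $u^0+v^0=f$, and the triangle inequality in $R^{t+1}$ show that
$$X_i\le|f_i|+\tau_iD_i\qquad(1\le i\le n).$$
Thus (5) holds with $b=|f|$, and Theorem 3 gives $\|D\|\le\rho$. Since $d^t/\varepsilon_t\le D$, this proves (13).

By (11), the deviation after $\ell$ steps is the norm of $u^{\ell-1}v^{\ell-1}/(a^\ell c^\ell)$. It is therefore at most
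$$2\|d^{\ell-1}\|^2\le72\,\chi\sigma^2\varepsilon_{\ell-1}^2\le288\,\chi\sigma^2\,2^{-2^\ell}.\qquad∎$$

### An Enlarged Problem with a Known Starting Point

Return to the data of Theorem 1. The following embedding and the final rounding are standard [7]. We include proofs because our starting point must be unusually close to the central path. Put
$$H=\prod_{i,j}(1+|M_{ij}|)\prod_i(1+|q_i|),\qquad M'=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad q'=\begin{pmatrix}q\\2He\end{pmatrix}.$$
Then $\log H=O(L)$. By Hadamard's inequality, $H$ bounds the absolute values of all subdeterminants of $[I,M,q]$ and of $[I,M']$.

The *enlarged problem* is (1) for the data $M',q'$, of order $n=2N$. Its variables are $z'=(z,y)$ and $w'=(w,s)$, and its equations are

$$w=Mz+y+q,\qquad s=2He-z .\tag{14}$$

**THEOREM 5:** If $M$ has finite handicap $\kappa$, then $M'$ has handicap at most $\kappa$. Given any solution of the enlarged problem, either $y=0$ and $(z,w)$ solves (1), or $y\ne0$ and (1) has no solution.

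**PROOF:** Write $p_i=\xi_i(M\xi)_i$. Inequality (2) is equivalent to $\sum p_i+4\kappa\sum p_i^+\ge0$. For $M'$ and a vector $(\xi,\zeta)$, the corresponding products are $p_i+\xi_i\zeta_i$ and $-\xi_i\zeta_i$. These two numbers add up to $p_i$, and their positive parts add up to at least $p_i^+$. This proves the first assertion.

If $y=0$, then $(z,w)$ plainly solves (1). Conversely, suppose that (1) has a solution. The smallest face of the feasible polyhedron containing it consists of solutions and has a vertex. By Cramer's rule, this vertex satisfies $\bar z\le He$. It extends to a solution $(\bar z',\bar w')$ of the enlarged problem with $\bar y=0$ and $\bar s>0$.

For any solution $(z',w')$ of the enlarged problem,
$$(z_j'-\bar z_j')(w_j'-\bar w_j')=-z_j'\bar w_j'-\bar z_j'w_j'\le0\qquad(1\le j\le n).$$
By (2) for $M'$, all these numbers vanish. In particular $y\bar s=0$, so $y=0$. ∎

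**ITERATIVE PROCEDURE:** Put $\gamma=1/((n+1)H)$ and $p=HMe+q$. All Newton steps and deviations refer to the enlarged problem.

*Step 0.* Set $\chi=4$.

*Step 1a.* Let $m=\min\{\chi^{1/6},n^{1/2}\}$, and let $\delta$ be the largest power of $\frac12$ not exceeding $1/(7000\,m\sqrt\chi)$. Set
$$h=\frac{\delta}{2\lceil n^{1/2}\rceil},\qquad \ell=\lceil\log_2\log_2\chi\rceil,\qquad T=1+\frac4\delta\sum_i|p_i| .$$

*Step 1b.* Start from $z=s=He$, $\ y=Te$, $\ w=Te+p$ and $\mu=HT$.

*Step 2a.* If $2\mu<\gamma^2$, go to Step 4.

*Step 2b.* Replace $\mu$ by $(1-h)\mu$ and make $\ell$ Newton steps toward $\mu$, stopping if positivity is lost.

*Step 3a.* If positivity was lost, or if the deviation now exceeds $\delta/2$, double $\chi$ and return to Step 1a.

*Step 3b.* Otherwise return to Step 2a.

*Step 4.* Let $Z$ be the set of variables in (14) whose present values are less than $\gamma$. By linear programming, find a non-negative solution of (14) in which the variables of $Z$ vanish. If it has $y=0$, output $(z,w)$. If not, report that (1) has no solution.

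**PROOF OF THEOREM 1:** The point in Step 1b is positive and satisfies (14). It has $y_is_i=\mu$ and
$$\left|\frac{\mu}{z_iw_i}-1\right|=\frac{|p_i|}{T+p_i}\le\frac{2|p_i|}{T},$$
so its deviation is at most $\delta/2$. Newton steps from positive points are defined, by Theorems 2(a) and 5, and they preserve (14). Hence, whenever Step 2a is reached, the point is positive, satisfies (14), and has deviation at most $\delta/2$. This holds for every value of $\chi$.

Consider Step 4. Each complementary product is at most $2\mu<\gamma^2$, so $Z$ contains a member of each complementary pair. The non-negative solutions of (14) form a pointed polyhedron of dimension at most $n$. The present point is therefore a convex combination of at most $n+1$ vertices, plus a non-negative vector.

One of these vertices has weight at least $1/(n+1)$. Its coordinates in $Z$ are then less than $(n+1)\gamma=1/H$. By Cramer's rule, a nonzero coordinate of a vertex is at least $1/H$, so this vertex vanishes on $Z$. Thus the linear program is feasible, and each of its feasible points solves the enlarged problem. The output is correct by Theorem 5. The data of the linear program have length polynomial in $L$.

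Now suppose that $\chi\ge2(1+4\kappa)$. Replacing $\mu$ by $(1-h)\mu$ leaves the deviation at most
$$(1-h)\delta/2+h\,n^{1/2}\le\delta.$$
Theorem 4 therefore applies. Since $2^{2^\ell}\ge\chi$, the $\ell$ Newton steps preserve positivity and reduce the deviation to at most $288\,\delta^2\le\delta/2$. So this value of $\chi$ is never doubled, and every value used is at most $4(1+4\kappa)$.

For each value of $\chi$ we have $\log(HT/\gamma^2)=O(L+\log\chi)$. Step 2b is thus performed $O(h^{-1}(L+\log\chi))$ times, and $h^{-1}=O(n^{1/2}m\sqrt\chi)$. The number of linear systems solved for this value is
$$O\big(\min\{n^{1/2}\chi^{2/3},\;n\chi^{1/2}\}\,\ell\,(L+\log\chi)\big).$$
The expression inside is $\sqrt\chi$ times a nondecreasing function of $\chi$. Its sum over $\chi=4,8,16,\dots$ is therefore at most a constant times its last term, which gives (4). Forming each system and updating the point takes $O(N^2)$ operations. ∎

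**NOTE:** A matrix of finite handicap is row sufficient [6], and for a row sufficient matrix, (1) has a solution whenever its linear conditions are consistent [2]. A negative report therefore means that $w=Mz+q$ has no non-negative solution at all. In particular, the procedure outputs a solution in both cases treated in [3].

### Summary of the Argument

A Newton step leaves an error that is the componentwise product of its two parts. The usual analysis allows this error to be magnified by $\sqrt\chi$ in the next step.

The error, however, is large only in coordinates where the preceding step was much larger still. In a random combination of all the steps, it rarely makes $u_iv_i$ positive. For the few coordinates with large relative errors, the event can be excluded altogether, by (8). For the others, its expected cost is cubic in the relative error, by (9). Balancing these two estimates gives the factor $m$.

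The last observation shows how much room remains for full Newton steps of fixed length.

**THEOREM 6:** Let $N\ge2$ and $K\ge1$. There are a real matrix $M$ with positive principal minors and $1+4\kappa\le K^2$, and a vector $q$, with the following property. The point $z=w=e$ has deviation zero from $\mu=1$, and the Newton step from it toward $1-h$ loses positivity whenever $2/(K\sqrt{N-1})\le h<1$.

**PROOF:** Put $\lambda=2K/\sqrt{N-1}$. Define $M$ by
$$(M\xi)_i=\xi_i\quad(i<N),\qquad (M\xi)_N=\xi_N+\lambda\sum_{i<N}\xi_i,$$
and let $q=e-Me$. The matrix is triangular with unit diagonal, so its principal minors are positive. Also
$$\xi_N(M\xi)_N\ge-\frac{\lambda^2}4\Big(\sum_{i<N}\xi_i\Big)^2\ge-K^2\sum_{i<N}\xi_i^2,$$
which gives $1+4\kappa\le K^2$.

The Newton equation is $\xi+M\xi=-he$. Its solution has $\xi_i=-h/2$ for $i<N$ and $(M\xi)_N=-\frac h2\big(1+K\sqrt{N-1}\big)$. For the stated values of $h$, the new $w_N$ is negative. ∎

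Thus no fixed reduction $h$ of larger order than $(N(1+\kappa))^{-1/2}$ can serve for all matrices of handicap at most $\kappa$, if full Newton steps are taken. The reduction justified here is smaller than this by a factor $O(\min\{(1+\kappa)^{1/6},N^{1/2}\})$. Whether that factor can be removed is left open.
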